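# K-Channel Asymmetric Multiple-Description Quantization with Averaging Receivers: Improving on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy-constrained quantization for $K$ channels with independent, unequal packet losses, where a receiver that misses some descriptions averages the others. For $K\ge3$ and loss probabilities at most $1/2$, we determine the least high-resolution expected distortion over all encoders, up to a factor depending only on $K$. The fixed contribution from losing every packet is excluded. An explicit lattice labeling attains this order, which can lie below the formula of Østergaard, Heusdens and Jensen by an unbounded factor. The order-optimal bit distributions form a polytope, up to bounded errors. For vanishing and suitably separated loss probabilities, we also find the leading constant up to the space-filling loss of one lattice. Finally, in the limit of large index values, we show that periodic non-lattice side codebooks strictly beat the sphere constant that limits lattice side codebooks. This last result holds for every $K\ge2$, every finite dimension and all loss probabilities in $(0,1)$.

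## I. Introduction

A multiple-description code spreads a source over several packets so that any subset of them gives a useful reconstruction. Two-description lattice quantizers were developed in [3], [4], and symmetric $K$-description quantizers in [5], [6]. Østergaard, Heusdens and Jensen [1], [2] treated the asymmetric case. They use lattice side codebooks and averaging receivers, and express the side distortion through the normalized second moment of a sphere.

Further gains are known for scalar quantizers. They come from staggered side lattices [7], nonuniform central cells [8], and side decoders that use the refinement bits of a two-stage quantizer [9], [10].

In this paper we return to the problem of [1], minimizing expected distortion under a constraint on total entropy. We keep its receiver but allow any encoder and any side codebooks. Let $K\ge3$, let the loss probabilities satisfy $1/2\ge p_0\ge\dots\ge p_{K-1}>0$, and put $\theta=\max(p_0p_1,p_{K-1})$. For differential entropy $h$ and large total entropy $R^*$, we show that the optimal expected distortion, excluding the all-lost event, has order

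$$
\Big(\prod_{i=0}^{K-2}\min(p_i,\theta)\Big)^{1/K}2^{2(h-R^*/K)}
$$

(Theorem V.1). In contrast, the coefficient in [1] is at least of order $p_1^{(K-1)/K}$. For $p=(\varepsilon,\varepsilon,\varepsilon^2)$, the improvement is from $\varepsilon^{2/3}$ to $\varepsilon^{4/3}$. For separated loss probabilities our bounds differ asymptotically by at most 1.53 dB, and they meet as the dimension grows. Theorem V.2 describes the order-optimal bit distributions.

We also consider the large-index limit used in [1]–[6]. Theorem IV.1 shows that lattice side codebooks are never optimal there, even for two balanced descriptions.

For $K=2$, averaging is no restriction. For $K\ge3$ it is: other receivers, such as those of the layered erasure codes in [13], [14], can do better, and our lower bounds do not cover them.

## II. Preliminaries

Let $X\in\mathbb R^L$ have a density, a finite second moment and finite differential entropy $h$. Logarithms are binary, and **all entropies and mutual informations are per dimension**. We write $\|x\|^2=x^Tx/L$, and $\|U\|_2=(E\|U\|^2)^{1/2}$ for a random vector $U$.

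The normalized second moment of a lattice is $G(\Lambda)$. That of the $n$-dimensional ball is
$$G(S_n)=\frac1{(n+2)\,\omega_n^{2/n}}\in\Big[\frac1{2\pi e},\frac1{12}\Big],$$
where $\omega_n$ is the volume of the unit ball. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K$.

A *code* consists of discrete functions $I_0,\dots,I_{K-1}$ of $X$, side reconstructions $Y_i=Y_i(I_i)\in\mathbb R^L$, and an arbitrary central decoder with distortion $d_c$. Its side entropies are $R_i=H(I_i)<\infty$, and $R^*=\sum_iR_i$. We write $I_{>i}=(I_{i+1},\dots,I_{K-1})$, and $I_{\rm all}$ for the full tuple.

### A. Index assignments

Let $\Lambda_c$ be a central lattice with cell volume $\nu$. A *labeling* is an injective map $\alpha:\Lambda_c\to(\mathbb R^L)^K$ such that

$$\alpha_i(\lambda+\lambda_\pi)=\alpha_i(\lambda)+\lambda_\pi$$

for all $\lambda_\pi$ in some sublattice $\Lambda_\pi$ of finite index $N_\pi$. It defines a code: quantize $X$ to the nearest $\lambda\in\Lambda_c$, send $I_i=Y_i=\alpha_i(\lambda)$, and use $\lambda$ as the central reconstruction.

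The side codebook $\alpha_i(\Lambda_c)$ need not be a lattice. Its *index* $N_i(\alpha)$ is $N_\pi$ divided by its number of points modulo $\Lambda_\pi$. For a sublattice this is the usual index.

### B. Rate and distortion performance

We first record the standard high-resolution facts in the form we need.

**Proposition II.1.** *Shrink a fixed labeling, together with its lattices, so that $\nu\to0$. Then $X$ modulo $\Lambda_\pi$ approaches the uniform law in total variation, and*
$$R_i\le h-\tfrac1L\log(N_i(\alpha)\nu)+o(1).$$

*Proof.* Let $P$ be a fundamental parallelepiped of $\Lambda_\pi$, and let $f$ be the source density. The total variation distance is at most $\sup_{z\in P}\int|f(x+z)-f(x)|\,dx$, which tends to zero.

Let $T\in\Lambda_\pi$ satisfy $Y_i\in T+P$, and let $U$ be independent and uniform on $P$. Then
$$R_i\le H(T)+\tfrac1L\log\frac{N_\pi}{N_i(\alpha)}=h(T+U)-\tfrac1L\log(N_i(\alpha)\nu).$$
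Since $T+U\to X$ in mean square, lower semicontinuity of divergence from a Gaussian gives $\limsup h(T+U)\le h$. ∎

Put $\phi(u)=h-\frac12\log(2\pi eu^2)$. The next proposition contains the Shannon lower bound, Ozarow's inequality [11], and a variant proved with the same auxiliary-noise idea.

**Proposition II.2.** *Let $A,B$ be jointly distributed with $X$. Let $\hat X_A,\hat X_B$ be functions of $A,B$ respectively, and let $u,v>0$. If $\|\hat X_A-X\|_2\le u$, then $I(X;A)\ge\phi(u)$. If in addition*
$$\|\hat X_B-X\|_2\le v\quad\text{or}\quad\|\hat X_B-\hat X_A\|_2\le v,$$
*then $I(A;B)\ge\phi(u+v)$.*

*Proof.* The first claim is the Gaussian maximum-entropy bound. Let $W$ be independent white Gaussian noise of variance $\gamma=uv$, and write $\ell(t)=\frac12\log(2\pi et)$.

In the first case take $Z=X+W$. Since $I(Z;B)\le I(A;B)+I(Z;B|A)$,
$$
\begin{aligned}
I(A;B)&\ge h(Z)-h(Z|A)-h(Z|B)+h(Z|A,B)\\
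&\ge h-\ell(u^2+\gamma)-\ell(v^2+\gamma)+\ell(\gamma)=\phi(u+v).
\end{aligned}
$$
In the second case take $Z=\hat X_A+W$. Data processing gives
$$h(Z)=I(A;Z)+\ell(\gamma)\ge I(X;Z)+\ell(\gamma)\ge h-\ell(u^2+\gamma)+\ell(\gamma).$$
Now use $I(A;B)\ge I(Z;B)\ge h(Z)-\ell(v^2+\gamma)$. ∎

## III. Construction of labeling function

### A. Expected distortion

Description $i$ is lost with probability $p_i\in(0,1)$, independently of the others. Let $p(l)$ be the probability that exactly the set $l$ arrives. As in [1], the receiver outputs $E[X]$ if $l$ is empty, uses the central decoder if $l$ is complete, and otherwise averages the received $Y_i$.

Let $d$ be the expected distortion minus the fixed term $\|X-E[X]\|_2^2\prod_ip_i$. With $e_i=Y_i-X$,

$$d=d_c\prod_i(1-p_i)+d_s,\qquad d_s=E\,q(e),\tag{1}$$

where
$$q(e)=\sum_{0<|l|<K}p(l)\Big\|\frac1{|l|}\sum_{i\in l}e_i\Big\|^2=\frac1L\sum_{i,j}Q_{ij}\,e_i^Te_j.$$
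The symmetric matrix $Q$ has nonnegative entries. The singleton terms make it positive definite.

We measure a code by
$$F=d\,2^{2(R^*/K-h)}.$$
For a labeling, let $J(\alpha)$ be the average of $q(\alpha(\lambda)-\lambda\mathbf 1)$ over $\Lambda_c/\Lambda_\pi$, where $\mathbf 1=(1,\dots,1)$. By Proposition II.1 and the symmetry of the Voronoi cell, the shrunken labeling has $\limsup F\le F(\alpha)$, where

$$F(\alpha)=\frac{(1-\prod_ip_i)\,G(\Lambda_c)+\nu^{-2/L}J(\alpha)}{\prod_iN_i(\alpha)^{2/(LK)}}.\tag{2}$$

### B. Cost functional

For the rest of this section assume

$$K\ge3,\qquad \tfrac12\ge p_0\ge\dots\ge p_{K-1}>0.\tag{3}$$

Define
$$\theta=\max(p_0p_1,p_{K-1}),\qquad t_i=\min(p_i,\theta)\quad(0\le i\le K-2),\qquad \Pi=\prod_{i=0}^{K-2}t_i.$$
Note that $\theta=t_0=t_1\ge\dots\ge t_{K-2}$.

We call a sequence of loss vectors *separated* if, for a fixed $m\in\{2,\dots,K-1\}$,

$$p_{m-1}\gg\theta\gg p_m\gg\dots\gg p_{K-2}.\tag{4}$$

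Here $x\gg y$ means $y/x\to0$. For $m=K-1$, only the first relation is required. Separation forces $p_0\to0$, because $p_0\le\theta/p_{m-1}$. It holds for $p_i=\varepsilon^{\gamma_i}$, $\varepsilon\to0$, whenever $0<\gamma_0<\dots<\gamma_{K-1}$ and no exponent equals $\gamma_0+\gamma_1$.

Under (4), put
$$
b_i=\begin{cases}
\dfrac1m\Big(\displaystyle\sum_{j<k<m}\frac{p_jp_k}{(K-2)^2}+p_{K-1}1_{\{m=K-1\}}\Big),&i<m,\\[3mm]
\dfrac{p_i+p_{K-1}1_{\{i=K-2\}}}{(K-1)^2},&m\le i\le K-2,
\end{cases}
$$
and $B=(K-1)^{-2}\prod_{i=0}^{K-2}b_i$. Then $b_i\asymp t_i$.

**Proposition III.1.** *Let $s=\sum_{i=0}^{K-1}e_i$ and $f_i=s-e_i$. Under (3),*
$$q(e)\asymp\theta\|s\|^2+\sum_{i=0}^{K-2}p_i\|f_i\|^2.\tag{5}$$
*Under (3) and (4), uniformly in $e$ and $L$,*
$$q(e)=(1+o(1))\Big(\sum_{i=0}^{K-2}b_i\|e_i\|^2+\sum_{i<m}\frac{p_i\|f_i\|^2}{(K-1)^2}\Big).\tag{6}$$

*Proof.* All forms add over coordinates, so take $L=1$. If exactly the set $T$ is lost, where $0<|T|<K$, the error is
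$$\frac{\sum_{i\in T}f_i-(|T|-1)s}{K-|T|}.\tag{7}$$
This event has probability between $2^{-K}p_T$ and $p_T=\prod_{i\in T}p_i$. Also,
$$f_0+\dots+f_{K-1}=(K-1)s.\tag{8}$$

The singletons give $p_if_i^2\lesssim q$ for all $i$. By (8), this implies $p_{K-1}s^2\lesssim q$. The set $T=\{0,1\}$ then gives $p_0p_1s^2\lesssim q$. This proves the lower bound in (5).

Conversely, (8) bounds $p_{K-1}f_{K-1}^2$ by a constant times the right side of (5). For $|T|\ge2$ we have $p_T\le\theta$, and $p_T\le p_i$ for each $i\in T$. Thus (7) gives the upper bound.

For (6), normalize $q(e)=1$. We have shown that $s=O(\theta^{-1/2})$ and $f_i=O(p_i^{-1/2})$. Hence $e_i=O(t_i^{-1/2})$ for $i\le K-2$. The probability of losing exactly $T$ is now $(1+o(1))p_T$. Up to $o(1)$, the contributions to $q$ are as follows.

- If $|T|\ge2$, the terms $f_i$ in (7) are negligible, since $p_T\le p_0p_i$ for $i\in T$. A pair $j<k<m$ contributes $p_jp_ks^2/(K-2)^2$. Every other such set has $p_T=o(\theta)$ and is negligible.
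- A singleton $i<m$ contributes $p_if_i^2/(K-1)^2$.
- A singleton $m\le i\le K-2$ contributes $p_ie_i^2/(K-1)^2$, since $p_is^2=o(1)$.
- If $m=K-1$, the singleton $K-1$ contributes $p_{K-1}s^2$, by (8). Otherwise $f_{K-1}=\sum_{i\le K-2}e_i=e_{K-2}+o(p_{K-2}^{-1/2})$, so it contributes $p_{K-1}e_{K-2}^2/(K-1)^2$.

Finally, $e_i=s+o(\theta^{-1/2})$ for $i<m$. The terms in $s^2$ therefore sum to $\sum_{i<m}b_ie_i^2+o(1)$. ∎

### C. A checksum labeling

Equation (5) suggests giving the unreliable descriptions the same error, and using the most reliable description to cancel it.

1. Choose positive multiples $M_0,\dots,M_{K-2}$ of $K-1$.
2. For $i\le K-2$, let $\alpha_i(\lambda)$ be the point of $M_i\Lambda_c$ nearest to $\lambda$. Break ties periodically, and identically for equal $M_i$.
3. Set $\alpha_{K-1}(\lambda)=(K-1)\lambda-\sum_{i=1}^{K-2}\alpha_i(\lambda)$.

Descriptions $1,\dots,K-1$ average to $\lambda$, so $\alpha$ is injective. It is shift invariant under $(\prod_iM_i)\Lambda_c$.

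**Proposition III.2.** *Under (3), the $M_i$ can be chosen so that*
$$J(\alpha)\lesssim G(\Lambda_c)\nu^{2/L},\qquad\prod_iN_i(\alpha)^{2/L}\ge1/\Pi.$$
*Under (3) and (4), they can be chosen so that*
$$J(\alpha)\le(K-1+o(1))G(\Lambda_c)\nu^{2/L},\qquad\prod_iN_i(\alpha)^{2/L}\ge1/B.$$

*Proof.* We have $N_i(\alpha)=M_i^L$ for $i\le K-2$. The last codebook lies in $(K-1)\Lambda_c$, so $N_{K-1}(\alpha)\ge(K-1)^L$.

The errors $e_i=\alpha_i(\lambda)-\lambda$ satisfy $s=e_0$ and $f_i=e_0-e_i$. Let $x$ be uniform over a period, with nearest central point $\lambda$. For $i\le K-2$ we have $\|e_i\|\le\|x-\lambda\|+\operatorname{dist}(x,M_i\Lambda_c)$. Therefore
$$\|e_i\|_2^2\le(M_i+1)^2G(\Lambda_c)\nu^{2/L}.$$

For the first claim take $M_i=(K-1)\lceil t_i^{-1/2}\rceil$. If $p_i\ge\theta$, then $f_i=0$. Otherwise $p_i\|f_i\|^2\le2t_0\|e_0\|^2+2t_i\|e_i\|^2$. Now apply (5).

For the second claim let $M_i$ be the least multiple of $K-1$ that is at least $b_i^{-1/2}$. Then $f_i=0$ for $i<m$, and $b_i(M_i+1)^2\to1$. Now apply (6). ∎

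## IV. High-resolution analysis

In this section $K\ge2$, $L\ge1$ and $p\in(0,1)^K$ are arbitrary and fixed. Put $n=L(K-1)$. For target indices $N=(N_0,\dots,N_{K-1})$, define
$$\Gamma_N=\frac{\inf\{J(\alpha):N_i(\alpha)\ge N_i\text{ for all }i\}}{\nu^{2/L}\prod_iN_i^{2/n}},\qquad\rho(N)=\frac{\prod_iN_i^{1/(K-1)}}{\max_iN_i}.$$
The analysis in [1] assumes $\rho>1$. Our *large-index limit* is $\rho\to\infty$. It implies $\prod_iN_i\to\infty$, and it includes indices growing in fixed ratios, as in [2].

We first show that $\Gamma_N$ converges. We then bound what lattice side codebooks can achieve, and finally go below that bound.

A *plan* consists of a lattice $\Lambda$, a number $V>0$, and Borel measures $\mu_0,\dots,\mu_{K-1},\pi$ with these properties:

- Each $\mu_i$ is a $\Lambda$-periodic measure on $\mathbb R^L$ with mean density one.
- The measure $\pi$ on pairs $(x,y)\in\mathbb R^L\times(\mathbb R^L)^K$ is invariant under simultaneous translation by $\Lambda$, and $y-x\mathbf 1$ is bounded on its support.
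- The $x$-marginal of $\pi$ is Lebesgue measure. Its $y$-marginal is at most $V^{-1}\mu_0\otimes\dots\otimes\mu_{K-1}$.

The *cost* of a plan is the mean of $q(y-x\mathbf 1)$ over one period. Its *value* is its cost divided by $V^{2/n}$. Let $\Gamma$ be the infimum of all values.

**Proposition IV.1.** *For every central lattice, $\Gamma_N\to\Gamma$ as $\rho(N)\to\infty$.*

*Proof.* A labeling gives a plan. Send $x$ to the label of its nearest central point, and let $\mu_i$ put mass $N_i(\alpha)\nu$ on each side point. By injectivity we may take $V=\nu^{K-1}\prod_iN_i(\alpha)$. The cost is at most $J(\alpha)+G(\Lambda_c)\nu^{2/L}$. Hence $\liminf\Gamma_N\ge\Gamma$.

For the other direction fix a plan and $\varepsilon>0$. We discretize the plan and then split refinement indices among the descriptions. The latter step is the two-stage idea of [9].

*Discretization.* Tile $\mathbb R^L$ by boxes, namely translates of a fundamental parallelepiped of $\Lambda/k$. In each box $C$, give description $i$ a total of $\lceil\mu_i(C)/\eta\rceil$ symbols, all reconstructed at the center of $C$.

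Cut every box $C'$ into finitely many slabs, one of volume $\pi(C'\times\mathbf C)$ for each tuple of boxes $\mathbf C=C_0\times\dots\times C_{K-1}$. The slabs belonging to $\mathbf C$ have total volume at most $V^{-1}\prod_i\mu_i(C_i)$. They can therefore be cut by hyperplanes into cells of volume at most $\eta^K/V$, each carrying a different symbol tuple from $\mathbf C$. Make all choices periodically.

Choose $k$ large and then $\eta$ small. The resulting cost exceeds that of the plan by at most $\varepsilon$, and each description has at most $(1+\varepsilon)/\eta$ symbols per unit volume.

*Refinement.* Rescaling $\Lambda_c$ does not change $\Gamma_N$, so assume
$$\nu^{K-1}\prod_iN_i=(1+\varepsilon)^{-3K}V.$$
As $\rho\to\infty$, both $\nu$ and all $N_i\nu$ tend to zero. Thus
$$k_i=\Big\lfloor\frac{\eta}{(1+\varepsilon)^2N_i\nu}\Big\rfloor\quad\text{satisfies}\quad\prod_ik_i\sim(1+\varepsilon)^K\frac{\eta^K}{V\nu}.$$
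Round a basis of $\Lambda$ to points of $\Lambda_c$. This defines a linear map tending to the identity, which we apply to the cells and symbols. The period lattice now lies in $\Lambda_c$.

There are finitely many cells per period, each a finite union of polytopes. Each contains at most $(1+o(1))\eta^K/(V\nu)$ central points, eventually fewer than $\prod_ik_i$.

Replace every symbol of description $i$ periodically by $k_i$ points, all distinct and within $o(1)$ of its reconstruction point. The central points of each cell can now receive distinct tuples of these points, periodically. The $i$th codebook eventually has density at most $1/(N_i\nu)$, and $J(\alpha)$ tends to the discretized cost. Letting $\varepsilon\to0$ proves $\limsup\Gamma_N\le\Gamma$. ∎

To state the lattice benchmark, let
$$\Delta=\frac{\det Q}{\mathbf 1^TQ\mathbf 1},\qquad\Gamma_{\rm lat}=(K-1)\,G(S_n)\,\Delta^{1/(K-1)}.$$
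For $K=2$ this is the sphere constant of [1]–[3]. In the symmetric case it is the constant of [6]. The general expression comes from the same volume computation with an ellipsoid, as follows.

Write $y=z\mathbf 1+u$, where $z=\sum_i(Q\mathbf 1)_iy_i/(\mathbf 1^TQ\mathbf 1)$. Then $u$ ranges over an $n$-dimensional subspace, and
$$q(y-x\mathbf 1)=q(u)+(\mathbf 1^TQ\mathbf 1)\|z-x\|^2.\tag{9}$$
Normalize $du$ by $dy=dz\,du$. Integrating $\exp(-Lq(y))$ gives $\int\exp(-Lq(u))\,du=\pi^{n/2}\Delta^{-L/2}$. Hence the ellipsoid $\mathcal E=\{u:Lq(u)\le1\}$ has volume $V_0=\omega_n\Delta^{-L/2}$. The mean of $q$ on it is
$$\frac{n}{(n+2)L}=\Gamma_{\rm lat}V_0^{2/n}.\tag{10}$$

**Proposition IV.2.** *Let $\rho(N)\to\infty$. Suppose the $i$th side codebook lies in a translate of a lattice of fixed shape and cell volume $N_i\nu$. Then*
$$J(\alpha)\ge(\Gamma_{\rm lat}-o(1))\,\nu^{2/L}\prod_iN_i^{2/n}.$$

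*Proof.* Scale so that $\nu^{K-1}\prod_iN_i=V_0$. All central and side Voronoi cells then shrink to points. In the plan of $\alpha$, add to each $y_i$ an independent vector uniform on its side Voronoi cell. The square root of the new cost is at most $\sqrt{J(\alpha)}+o(1)$.

By injectivity, the new $y$-marginal has density at most $1/V_0$. Since $u$ is invariant under simultaneous translations, its law can be computed by restricting $z$, instead of $x$, to one period. So $u$ also has density at most $1/V_0$. Among such laws, the uniform law on $\mathcal E$ minimizes $E\,q(u)$. Now use (9) and (10). ∎

Let $\delta_0,\delta_1$ be the first two unit vectors of $\mathbb R^K$, and put
$$v_0=Q^{-1}\delta_0-\frac{\mathbf 1}{\mathbf 1^TQ\mathbf 1},\qquad v_1=Q^{-1}(\delta_1-\delta_0),\qquad\sigma_i=\sqrt{v_i^TQv_i}.$$
Clearly $\sigma_1>0$. Also $\sigma_0>0$, because every entry of $Q\mathbf 1$ is positive.

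Let $\Omega$ be the characteristic function of one coordinate of a uniform point in the unit ball of $\mathbb R^n$. In terms of Bessel functions, $\Omega(t)$ and $\Omega'(t)$ are nonzero constant multiples of $t^{-n/2}\mathsf J_{n/2}(t)$ and $t^{-n/2}\mathsf J_{n/2+1}(t)$.

**Theorem IV.1.** *For all $K\ge2$, $L\ge1$ and $p\in(0,1)^K$, we have $\Gamma<\Gamma_{\rm lat}$. More precisely, every positive zero $j$ of $\Omega$ gives*
$$\Gamma\le\Gamma_{\rm lat}\Big(1-\frac{(n+2)\,\Omega'(j\sigma_1/\sigma_0)^2}{2n\,\sigma_1^2Q_{11}}\Big),\tag{11}$$
*and the subtracted term is positive for some such $j$.*

*Proof.* We modulate the density of codebook 0 at no cost, and then move the points of codebook 1.

Fix $w\in\mathbb R^L$ with $w^Tw=1$. For $U$ uniform on $\mathcal E$, let $g=(w^TU_i)_i$. This vector lies in $\mathcal H=\{v:\mathbf 1^TQv=0\}$. For $v\in\mathcal H$ with $\sigma=\sqrt{v^TQv}>0$, rotational symmetry and differentiation in $v$ give
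$$E\exp(\mathrm i\,v^TQg)=\Omega(\sigma),\qquad E[g\sin(v^TQg)]=-\Omega'(\sigma)\,v/\sigma.\tag{12}$$
Both $v_0$ and $v_1$ lie in $\mathcal H$. They satisfy $v_0^TQg=g_0$ and $v_1^TQg=g_1-g_0$.

Put $\xi=(j/\sigma_0)w$, and choose a lattice $\Lambda$ with $\xi^T\Lambda\subset2\pi\mathbb Z$. Given $x$, let $y=x\mathbf 1+u$, where $u\in\mathcal E$ has density
$$\frac{1+\cos\xi^T(x+u_0)}{V_0}.$$
This integrates to one for every $x$, by (12) and $\Omega(j)=0$. We obtain a plan with $V=V_0$, with $\mu_0(dy_0)=(1+\cos\xi^Ty_0)\,dy_0$, and with every other $\mu_i$ equal to Lebesgue measure. After averaging over $x$, the vector $u$ is uniform. So the value of this plan is $\Gamma_{\rm lat}$.

Now replace $y_1$ by $y_1+\zeta w\sin\xi^Ty_1$, and replace $\mu_1$ by its image under this map. The result is a plan with the same $V$. Averaging first over $x$ and then using (12), we find that $L$ times the cost changes by
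$$
\zeta\,E\Big[(Qg)_1\sin\frac{j(g_1-g_0)}{\sigma_0}\Big]+\frac{\zeta^2Q_{11}}2
=-\frac{\zeta\,\Omega'(j\sigma_1/\sigma_0)}{\sigma_1}+\frac{\zeta^2Q_{11}}2.
$$
Minimizing over $\zeta$ and comparing with (10) proves (11).

It remains to prove strictness. McMahon's expansion [16, Eq. 10.21.19] states that the $k$th positive zero of $\mathsf J_{n/2}$ is
$$\beta-\frac{n^2-1}{8\beta}+o(\beta^{-1}),\qquad\beta=\Big(k+\frac{n-1}4\Big)\pi.$$
Put $\kappa=\sigma_1/\sigma_0$. Suppose $\kappa j$ were a zero of $\mathsf J_{n/2+1}$ for every $j$. Consecutive zeros of either function have spacing tending to $\pi$, so $\kappa$ would be a positive integer.

Let $\beta'$ be the leading term in the expansion of the zero $\kappa j$. Then $\kappa\beta-\beta'$ tends to zero and lies in $(\pi/4)\mathbb Z$, so it eventually vanishes. Comparing the next terms gives $\kappa^2(n^2-1)=(n+2)^2-1$, that is,
$$(\kappa^2-1)(n-1)=4.$$
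This has no solution in positive integers. ∎

## V. Optimal quantizers

We now optimize over all codes, with no lattice structure or periodicity assumed. The lower bound applies Proposition II.2 once for each of the first $K-1$ descriptions. Ozarow's method was extended to many descriptions in [12], and to several noise levels in [13], [14].

**Theorem V.1.** *Assume (3) and the averaging receiver of Section III-A.*

*(a) Every code, at every rate, has $F\gtrsim\Pi^{1/K}$. Every central lattice has a labeling with $F(\alpha)\lesssim G(\Lambda_c)\Pi^{1/K}$.*

*(b) Under the separation condition (4), every code has*
$$F\ge(1-o(1))\frac{K}{2\pi e}B^{1/K},$$
*and every central lattice has a labeling with*
$$F(\alpha)\le(1+o(1))\,K\,G(\Lambda_c)\,B^{1/K}.$$
*The $o(1)$ terms are uniform in the source, dimension, lattice and code.*

*Proof.* The upper bounds follow from (2) and Proposition III.2.

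For the lower bounds we may assume $d<\infty$. The chain rule gives
$$R^*=H(I_{\rm all})+\sum_{i=0}^{K-2}I(I_i;I_{>i}),\tag{13}$$
and Proposition II.2 gives $H(I_{\rm all})\ge\phi(\sqrt{d_c})$. The average of $Y_{i+1},\dots,Y_{K-1}$ has error
$$\bar e_i=\frac{s-e_0-\dots-e_i}{K-1-i}.$$
By (5), for $i\le K-2$,
$$\|s\|_2^2\lesssim\frac{d_s}\theta,\qquad\|f_i\|_2^2\lesssim\frac{d_s}{p_i},\qquad\|e_i\|_2^2+\|\bar e_i\|_2^2\lesssim\frac{d_s}{t_i}.\tag{14}$$
Proposition II.2 therefore gives
$$I(I_i;I_{>i})\ge h-\tfrac12\log(d_s/t_i)-O(1).\tag{15}$$
Substitution in (13) yields
$$d_c\,d_s^{K-1}\gtrsim\Pi\,2^{2(Kh-R^*)}.\tag{16}$$
Since $d_c\le2^Kd$ and $d_s\le d$, this proves (a).

For (b), we sharpen (15) to
$$I(I_i;I_{>i})\ge\phi\Big(\kappa_i\|e_i\|_2+o\big(\sqrt{d_s/b_i}\big)\Big).\tag{17}$$
In each case below, (4) and (14) show that the remainder has root mean square $o(\sqrt{d_s/b_i})$.

- For $i\le m-2$, the difference $Y_{i+1}-Y_i=f_i-f_{i+1}$ is itself such a remainder. The second case of Proposition II.2 gives $\kappa_i=1$.
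- For $i=m-1$, we have $\bar e_i=-\frac{m-1}{K-m}e_i$ up to a remainder. The first case gives $\kappa_i=\frac{K-1}{K-m}$.
- For $m\le i\le K-2$, we have $\bar e_i=-\frac{e_i}{K-1-i}$ up to a remainder. The first case gives $\kappa_i=\frac{K-i}{K-1-i}$.

The product of the $\kappa_i$ telescopes to $K-1$. By (13) and (17),
$$2^{2(Kh-R^*)}\le\frac{(2\pi e)^K}{B}\,d_c\prod_{i=0}^{K-2}\big(b_i\|e_i\|_2^2+o(d_s)\big).$$
By (1) and (6), the last $K$ factors sum to at most $(1+o(1))d$. Their product is thus at most $((1+o(1))d/K)^K$, which proves (b). ∎

The constants in (b) differ by the factor $2\pi eG(\Lambda_c)$. This is 1.53 dB for $\mathbb Z^L$, and it tends to one along a suitable sequence of lattices as $L\to\infty$ [15].

The checksum labeling has very unequal indices. Proposition IV.1 transfers its advantage to every large-index sequence, including equal side rates.

**Corollary V.1.** *Under (3), in every dimension,*
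$$\Gamma\asymp\Pi^{1/(K-1)},\qquad\frac{\Gamma}{\Gamma_{\rm lat}}\asymp\prod_{i=1}^{K-2}\min\Big(1,\frac\theta{p_i}\Big)^{1/(K-1)}.$$

*Proof.* The first labeling of Proposition III.2, on $\mathbb Z^L$, gives a plan of value $O(\Pi^{1/(K-1)})$. Conversely, applying (16) to any shrunken labeling of $\mathbb Z^L$ gives
$$J(\alpha)+\nu^{2/L}\gtrsim\Pi^{1/(K-1)}\nu^{2/L}\prod_iN_i(\alpha)^{2/n}.$$
Proposition IV.1 now yields the first claim.

The map $e\mapsto(s,f_0,\dots,f_{K-2})$ has determinant $\pm1$. Hence (5) gives $\det Q\asymp\theta p_0\cdots p_{K-2}$ and $\mathbf 1^TQ\mathbf 1\asymp p_0$. So $\Gamma_{\rm lat}^{K-1}\asymp\theta p_1\cdots p_{K-2}$, which gives the second claim. ∎

It remains to distribute the bits. In [1], the side entropies are restricted only by their sum and by lying between zero and the central entropy. The order-optimal range is narrower.

For $i\le K-2$, put $a_i=\frac12\log(1/p_i)$ and $\tau_i=\frac12\log(1/t_i)=\max(a_i,\tau_0)$. Let
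$$\mathcal P=\{r\in\mathbb R_{\ge0}^{K-1}:r_0+\dots+r_k\le a_k\text{ for }0\le k\le K-2\},$$
a polytope of the type studied in [17]. With $R_D=h-\frac12\log D$, consider the rates
$$R_i=R_D-\tau_i+r_i\quad(i\le K-2),\qquad R_{K-1}=R_D-\sum_{i=0}^{K-2}r_i.\tag{18}$$

**Theorem V.2.** *Assume (3) and the averaging receiver.*

*(a) For every $r\in\mathcal P$ and all sufficiently small $D$, some code has $d=O(D)$ and side entropies at most those in (18) plus $O(1)$. In particular, it has $F=O(\Pi^{1/K})$.*

*(b) If a code has $F\le4^c\,\Pi^{1/K}$ with $c\ge0$, then its side entropies are within $O(1+c)$ of (18), for $D=d$ and some $r\in\mathcal P$.*

*Proof.* (a) Round down the $a_i$, the $\tau_i$ and the partial sums of $r$. This preserves their order relations and changes (18) by $O(1)$. Measure the source in units of $\sqrt D$. With $\tau=\tau_{K-2}$, expand it coordinatewise as
$$X=2^\tau\lfloor2^{-\tau}X\rfloor+\sum_{j=0}^{\tau-1}2^jx_j+x',\qquad x_j\in\{0,1\}^L,\quad x'\in[0,1)^L.$$

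Let $k_j$ be the number of indices $i\le K-2$ with $\tau_i\le j$. Let the *owner* $o_j$ of digit $j$ be the least $i\le K-2$ with $j<r_0+\dots+r_i$, or $K-1$ if there is none. If $o_j\le K-2$, then $j<a_{o_j}\le\tau_{o_j}$. Thus always $o_j\ge k_j$.

Every description carries $\lfloor2^{-\tau}X\rfloor$. Digit $x_j$ goes to its owner and to descriptions $0,\dots,k_j-1$. Description $i\le K-2$ thus carries $\lfloor2^{-\tau_i}X\rfloor$ and $r_i$ further digits. The last description carries $\lfloor2^{-\sum_i r_i}X\rfloor$. The entropy estimate in Proposition II.1 gives the claimed rates. The central decoder recovers $\lfloor X\rfloor$.

Define
$$Y_i=2^\tau\lfloor2^{-\tau}X\rfloor+\sum_jc_{ij}2^jx_j,\qquad
c_{ij}=\begin{cases}1,&i<k_j,\\K-\max(k_j,1),&i=o_j,\\0,&\text{otherwise.}\end{cases}$$
Digit $j$ contributes to $s$ only if $k_j=0$, that is, if $j<\tau_0$.

Now fix $i\le K-2$. If $k_j=0$, digit $j$ contributes to $f_i$ only when $i=o_j$. If $k_j>0$, it contributes only when $i\ge k_j$; then $\tau_i>j\ge\tau_0$, so $a_i=\tau_i$. In both cases $j<a_i$.

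Summing geometric series gives $\|s\|=O(2^{\tau_0})$ and $\|f_i\|=O(2^{a_i})$. By (1) and (5), $d=O(D)$ in the original units.

(b) Take $D=d$. The hypothesis says that $R^*\le KR_D-\sum_i\tau_i+Kc$. Comparing with (13), (15) and the central lower bound shows that every one of those lower bounds is nearly tight:
$$H(I_{\rm all})=R_D+O(1+c),\qquad I(I_i;I_{>i})=R_D-\tau_i+O(1+c).\tag{19}$$
So (18) holds up to $O(1+c)$ with $r_i=H(I_i|I_{>i})\ge0$. These numbers satisfy $r_0+\dots+r_k=H(I_{\rm all})-H(I_{>k})$. It suffices to prove
$$H(I_{>k})\ge R_D-a_k-O(1+c),\tag{20}$$
since truncating each partial sum at $a_k$ then gives a nearby point of $\mathcal P$.

If $k=0$, we have $\bar e_0=f_0/(K-1)$. In that case, and also when $a_k=\tau_k$, (14) gives $\|\bar e_k\|_2^2\lesssim4^{a_k}D$. Then (20) follows from Proposition II.2.

Otherwise $k\ge1$ and $a_k<\tau_k=\tau_0$. Let $Z=Y_0+W$, where $W$ is independent white Gaussian noise of variance $4^{a_k}D$. By (14),
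$$\|Z-Y_i\|_2^2=\|W+f_i-f_0\|_2^2\lesssim4^{a_k}D\qquad(i\le k).$$
In particular, $I(I_0;Z|I_1)=h(Z|I_1)-h(W)=O(1)$. By (19),
$$I(X;Z)\le I(I_0;Z)\le I(I_0;I_1)+O(1)\le R_D-\tau_0+O(1+c).$$

Both $Z-X$ and $\bar e_k$ have mean square $O(4^{\tau_0}D)$. Proposition II.2 gives
$$I(Z;I_{>k})\ge R_D-\tau_0-O(1).$$
The estimate $(kZ+\sum_{i>k}Y_i)/(K-1)$ has error $(f_0+\sum_{i=1}^k(Z-Y_i))/(K-1)$, whose mean square is $O(4^{a_k}D)$. Hence
$$I(X;Z,I_{>k})\ge R_D-a_k-O(1).$$
Inserting these three bounds in
$$H(I_{>k})\ge I(I_{>k};X,Z)=I(Z;I_{>k})+I(X;Z,I_{>k})-I(X;Z)$$
proves (20). ∎

## VI. Results

We close by comparing with [1]. At its optimal cell volume, the expression derived there becomes
$$F_{[1]}=K\big(\hat p\,G(\Lambda_c)\big)^{1/K}\Big(\frac{\psi^{2/L}G(S_L)\hat\beta}{K-1}\Big)^{(K-1)/K}.$$
Here $\hat p=1-\prod_ip_i$, and $\psi\ge1$ is the expansion factor of [1]. The weight $\hat\beta$ is a sum of nonnegative terms, one for each number of received descriptions. If $P_i$ is the probability that only description $i$ is lost, the single-loss term is
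$$\frac{\sum_{i<j}P_iP_j}{(K-1)^2\sum_iP_i}.$$
Under (3) this has order $p_1$. For a fixed central lattice, Theorem V.1 therefore improves $F_{[1]}$ by a factor at least of order $(p_1/\theta)^{(K-1)/K}$. This factor is unbounded for every $K\ge3$ and every $L$.

The gain is already visible at moderate loss rates. Take $K=3$, $L=1$ and $p=(5\%,5\%,0.1\%)$. Then $\hat\beta>6.09\cdot10^{-3}$, so $F_{[1]}>5.25\cdot10^{-3}$. The checksum labeling of $\mathbb Z$ with $M_0=M_1=24$ has errors of the form $(u,u,-u)$. The mean of $u^2$ is $578/12$, and $q(u,u,-u)=0.003495\,u^2$. By (2),
$$F(\alpha)\le\frac{1+0.003495\cdot578}{12\cdot1152^{2/3}}<2.30\cdot10^{-3},$$
a gain of more than 3.5 dB. In the large-index limit, the same construction gives $\Gamma\le0.003495/24<1.46\cdot10^{-4}$, whereas $\Gamma_{\rm lat}\approx3.62\cdot10^{-4}$.

The universal gain in (11) is much smaller. For two balanced scalar descriptions and $j=\pi$, it is $3/(16\pi^2)\approx1.9\%$, less than the gains of the specialized scalar designs [8], [10]. Its significance is that it is strict in every finite dimension and for every loss vector. We have not determined the exact value of $\Gamma$ in finite dimension.
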